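# The Critical Depth: Sharp Degree Complexity for Learning Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Lee and Bruna showed that a Gaussian multi-index model with generative leap $k^\star\ge2$ can be learned in polynomial time from $O(d^{k^\star/2})$ samples. Their evidence for optimality is a lower bound against polynomials of degree $O(\log^2 d)$. We determine the degree that a polynomial needs in order to learn such a model. It is governed by a second invariant, the *critical depth* $m^\star$, which counts the leaps of order exactly $k^\star$. For every fixed link with label noise, and $n=\alpha d^{k^\star/2}$ samples with $\mathrm{polylog}(d)\le\alpha\le d$, the least degree is $\Theta\big((\log d/\log\alpha)^{m^\star}\big)$. We also compute the limiting error at intermediate degrees. Every depth occurs, so no power of $\log d$ captures polynomial time, even for fixed noisy links. For each $s$, some model is learned from $O(d)$ samples by a bounded number of spectral steps, while every estimator of degree $\log^s d$ fails with $d\exp((\log d)^{0.99})$ samples.

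## 1 Introduction

We study the recovery of the hidden subspace in the following model.

**Definition 1.** A *link* of index $r$ is a law $\mathsf P$ of $(Z,Y)\in\mathbb R^r\times\mathbb R$ with $Z\sim\gamma_r:=N(0,\mathrm{Id}_r)$. The associated Gaussian multi-index model draws a Haar-random orthonormal frame $W=[w_1,\dots,w_r]\in\mathbb R^{d\times r}$. It then draws $n$ independent samples with $x_i\sim\gamma_d$ and $y_i\sim\mathsf P(\cdot\mid Z=W^\top x_i)$. The link is *noisy* if $\mathsf P\ge\eta\,\gamma_r\otimes\mathsf P_Y$ for some $\eta>0$.

Any link becomes noisy if its label is resampled with probability $\eta$. Throughout, the link is fixed and $d\to\infty$. We assume that the law of $Y$ given $Z$ does not factor through a proper subspace of $\mathbb R^r$. The task is to estimate the projector $\Pi=WW^\top$.

Damian, Lee and Bruna [DLB25] split $\mathbb R^r$ into a sequence of *leaps*, of orders $k_1,\dots,k_L$, and defined the generative leap $k^\star=\max_jk_j$. Their algorithm takes one spectral step per leap and uses $O(d^{\max(1,k^\star/2)})$ samples. They also showed that polynomials of degree $O(\log^2d)$ fail, with $d^{k^\star/2-\gamma}$ samples, at a testing problem in which the earlier leaps are revealed.

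Such bounds are read as evidence of hardness because of the *low-degree heuristic*. It holds that on natural noisy problems, polynomials of degree $O(\log d)$, or slightly more, are as powerful as polynomial-time algorithms ([Hop18]; [Wei25, Hypothesis 3.1]). For multi-index models this premise can be checked: *what degree does a polynomial need in order to learn from as few samples as efficient algorithms do?*

We answer this question for every noisy link with $k^\star\ge2$. Call a leap *critical* if its order is $k^\star$, and let $m^\star$ be the number of critical leaps. With $n=\alpha d^{k^\star/2}$ and $\mathrm{polylog}(d)\le\alpha\le d$, the least degree of an accurate estimator of $\Pi$ is

$$
D^\star\asymp\Big(\frac{\log d}{\log\alpha}\Big)^{m^\star}
$$

(Theorem 3). The running times of successive critical leaps add, but their degrees multiply, and no choice of polynomial avoids this. There are three main consequences.

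- **The heuristic fails on fixed multi-index models.** The link $Y=Z_1^2+\mathrm{sign}(Z_1Z_2Z_3)$, with label noise, is efficiently learnable from $O(d)$ samples. At that sample size it needs degree $(\log d)^{2-o(1)}$. Mixtures of nested parities defeat any given power of $\log d$ (Corollary 1).
- **Sequential estimation is necessary.** If $m^\star\ge2$, no single spectral step on a matrix with bounded-degree entries reaches the sample complexity of [DLB25] (Proposition 2).
- **The exponent $k^\star/2$ is correct for low-degree estimation.** No side information is needed for this. Degree $d^{\Omega(\gamma)}$ fails with $d^{k^\star/2-\gamma}$ samples, and degree $O(\gamma^{-m^\star})$ succeeds with $d^{k^\star/2+\gamma}$ samples.

**Related Works.** The generative exponent was introduced for single-index models in [DPLB24]. Learning a subspace in stages appears in [CM20, ABM23, TDD+24, DIKZ25], and [LM26] extends the results of [DLB25] to spherically symmetric inputs. The low-degree bounds in [DLB25, LM26] treat one leap conditionally on the earlier ones, so they do not see how degree accumulates. Sharp spectral thresholds for the first leap are given in [DDM+25, KZM25].

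**Low-degree estimation.** Schramm and Wein [SW22] defined the low-degree mean squared error and bounded it by cumulants. Sohn and Wein [SoW25] introduced certificates built from an orthogonal expansion in the latent noise. Conditional cumulants are used in [EGV25, Li26], and [MW22, Li26, FJSW26] compare low-degree estimators with approximate message passing. Our lower bound starts from the cumulant recursion of [SW22] and produces a certificate in the spirit of [SoW25]. The new step is to run the recursion backwards along the leaps and to stop it adaptively.

**Known failures of the heuristic.** Lattice methods beat low-degree polynomials on noiseless problems [ZSWB22]. Noise-tolerant counterexamples use error-correcting codes or specially chosen non-product null distributions [HW21, BHJK25, JV26, Mao26]. The closest in spirit is that of Koehler and Mossel [KM22]. They show that degree $N^c$ fails for broadcasting on a tree with $N$ leaves, although belief propagation succeeds in $\Theta(\log N)$ rounds. Several of these examples rule out much higher degrees than ours do. Ours is a standard model with a signal of fixed rank, solved by a bounded number of spectral steps, and we determine its degree up to a constant factor.

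**Notation.** We write $h_a$ and $h_\beta=\prod_ch_{\beta_c}$ for the orthonormal Hermite polynomials. The normalized Hermite tensor $\mathbf h_p$ satisfies $\mathbb E\langle\mathbf h_p(X),A\rangle^2\le\|A\|_F^2$ for standard Gaussian $X$. The matrix $\mathrm{Mat}(A)$ is the unfolding of a tensor $A$ along its first mode. For $\beta\in\mathbb N^r$ we put $|\beta|_{>s}=\sum_{c>s}\beta_c$. Unless stated otherwise, constants depend only on $\mathsf P$ and may change from line to line.

**Paper outline.** Section 2 defines the critical depth. Section 3 gives the lower bound, and Section 4 gives the matching estimator and the main result. Section 5 contains examples and applications. Proofs are in the appendices.

## 2 The Critical Depth

**Preliminaries: the leap decomposition.** We recall the construction of [DLB25]. Let $S_0=\{0\}$. Given $S=S_{j-1}\ne\mathbb R^r$, let $k_j$ be the least $k\ge1$ for which

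$$
\mathbb E[\mathbf h_k(Z_{S^\perp})\mid Y,Z_S]\ne0 .
$$

Let $V_j\subseteq S^\perp$ be the smallest subspace such that this random tensor lies in $V_j^{\otimes k_j}$ almost surely, and set $S_j=S_{j-1}\oplus V_j$. The process ends with $S_L=\mathbb R^r$ for some $L\le r$. We choose coordinates so that $S_j=\mathrm{span}(e_1,\dots,e_{r_j})$.

We need a description of the leaps in terms of ordinary moments. Put $\zeta_\beta(y)=\mathbb E[h_\beta(Z)\mid Y=y]$, so that $\mathbb E\zeta_\beta(Y)^2\le1$. Let $\mathcal A(S,k)$ be the set of tensors

$$
\mathbb E[\mathcal T(Y)\,\mathbf h_{k+q}(Z)]\quad\text{projected onto}\quad(S^\perp)^{\otimes k}\otimes S^{\otimes q},
$$

where $q\ge0$ and $\mathcal T$ is the indicator of a half-line.

**Lemma 1 (Leaps and Hermite moments).** For each $j$:

1. $k_j$ is the least $k\ge1$ with $\mathcal A(S_{j-1},k)\ne\{0\}$, and $V_j$ is the sum of the column spaces of $\mathrm{Mat}(A)$ over $A\in\mathcal A(S_{j-1},k_j)$.
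2. Suppose $\zeta_\beta\ne0$. If $|\beta|_{>r_{j-1}}>0$, then $|\beta|_{>r_{j-1}}\ge k_j$. If $|\beta|_{>r_j}>0$, then $|\beta|_{>r_{j-1}}\ge k_j+1$.

Resampling labels with probability $\eta<1$ multiplies all these moments by $1-\eta$. Replacing the input $X$ by $\rho X+\sqrt{1-\rho^2}X'$, with $X'$ an independent copy and $\rho>0$, multiplies the moments of order $p$ by $\rho^p$. By part 1, neither kind of noise changes the leaps.

**Definition 2 (Critical depth).** Let $j_1<\dots<j_{m^\star}$ be the indices $j$ with $k_j=k^\star$. We call $m^\star$ the *critical depth* of $\mathsf P$. Set $\nu_t=r_{j_{t+1}-1}$ for $0\le t<m^\star$, and $\nu_{m^\star}=r$.

Thus $\nu_t$ is the number of directions that can be reached with at most $t$ critical leaps, and $\nu_0<\nu_1<\dots<\nu_{m^\star}$.

**Definition 3 (Low-degree error).** Let $\mathcal F_D$ be the space of square-integrable $\mathbb R^{d\times d}$-valued statistics that are polynomials of total degree at most $D$ in $x_1,\dots,x_n$. Their coefficients may be arbitrary functions of all the labels. Define

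$$
\mathrm{MMSE}_D=\inf_{f\in\mathcal F_D}\mathbb E\|f-\Pi\|_F^2,\qquad D^\star=\min\{D\ge1:\mathrm{MMSE}_D\le1/2\}.
$$

This is the notion of degree used in [DLB25]. The zero estimator has error $r$, and each direction that is missed costs one unit.

## 3 Degree Lower Bounds in the Low-Degree Polynomial Class

The next result bounds the correlation with any direction that requires at least $M$ critical leaps.

**Theorem 1 (Correlation bound).** Let $\mathsf P$ be noisy with parameter $\eta$. There is $C_0=C_0(r,k^\star)$ with the following property. For $n,D\ge1$ and $1\le M\le m^\star$, put

$$
\theta=\frac{(2D)^{C_0}}{\eta}\cdot\frac{n}{d^{k^\star/2}}\cdot d^{-\frac12D^{-1/M}},\qquad\epsilon=\sqrt{e^\theta-1}+\sqrt{2r/d}.
$$

Then for every $f\in\mathcal F_D$ and every $c>\nu_{M-1}$,

$$
\mathbb E\langle f,w_cw_c^\top\rangle\le\epsilon\,\big(\mathbb E\|f\|_F^2\big)^{1/2}.
$$

Consequently $\mathrm{MMSE}_D\ge r-(\sqrt{\nu_{M-1}}+r\epsilon)^2$.

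The factor $d^{-\frac12D^{-1/M}}$ keeps the bound informative *above* the algorithmic threshold $n\asymp d^{k^\star/2}$.

The factor has a simple origin. Consider one monomial of an estimator. Summing over the choice of a sample gains a factor $n$, and each unit of Hermite degree along an unknown direction costs $d^{-1/2}$. A sample of degree $k^\star$ therefore yields a net gain of $\alpha=n/d^{k^\star/2}$.

By Lemma 1, a sample that reaches past a critical leap has degree at least $k^\star+1$ on the directions that were unknown before that leap. Paying for the extra $d^{-1/2}$ takes on the order of $\log d/\log\alpha$ further samples. Each of those has the same debt at the previous critical leap. The number of samples in the monomial is thus multiplied at every critical leap.

The proof, in Appendix B, makes this accounting exact. It integrates out the hidden directions starting from the last ones, and keeps a growing set of the samples involved. It stops as soon as this set fails to grow by a factor larger than $D^{1/M}$, at which point the term is small. If it never stops, the term involves more than $D$ samples, and polynomials of degree $D$ are orthogonal to it.

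## 4 Upper Bound via Products of Hermite U-Statistics

We turn the sequential method of [DLB25] into a polynomial. Eigenvector computations are replaced by products of independent matrices, as in the power method with fresh samples [HP14].

Let $\Pi_j$ be the projector onto $WS_j$. By Lemma 1, finitely many pairs $(q,\mathcal T)$ suffice to span $V_j$. Fix such a list. For each pair put

$$
T=\mathrm{Mat}\,\mathbb E[\mathcal T(y)\mathbf h_{k_j+q}(x)\mid W],\qquad B=\mathrm{Id}-\Pi_{j-1},\qquad K=B^{\otimes(k_j-1)}\otimes\Pi_{j-1}^{\otimes q},
$$

and let

$$
N_j=\sum_{(q,\mathcal T)}BTKT^\top B .
$$

The matrix $K$ is a projector, and $\mathbb E[\mathcal T(y)\mathbf h_p(x)\mid W]=W^{\otimes p}\,\mathbb E[\mathcal T(Y)\mathbf h_p(Z)]$. Hence $N_j$ is positive semidefinite with range $WV_j$. Its nonzero eigenvalues $\mu_i$ depend only on $\mathsf P$. The polynomial $p_j(u)=1-\prod_i(1-u/\mu_i)$ has no constant term and satisfies

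$$
p_j(N_j)=\Pi_j-\Pi_{j-1}.
$$

Given an estimator $\widehat\Pi_{j-1}$, we estimate $N_j$ by

$$
\widehat N_j=\sum_{(q,\mathcal T)}\widehat B\,\widehat T\,\widehat K\,\widehat T'^{\top}\widehat B' .\tag{1}
$$

Here $\widehat T$ and $\widehat T'$ are empirical means over two fresh batches of $n_0$ samples. Every occurrence of $\Pi_{j-1}$ in $B$ and $K$ is replaced by its own independent copy of $\widehat\Pi_{j-1}$. This is a decoupled, polynomial version of the kernel U-statistic of [DLB25].

### 4.1 Iterating over Leaps

> **Algorithm 1: the estimator $\widehat\Pi_j$**
>
> **Input:** batch size $n_0$ and power $\ell$. Every copy below uses fresh samples.
>
> 1. If $j=0$, return $0$.
> 2. Define $\widehat p_j$ by replacing each power $N_j^a$ in $p_j(N_j)$ with a product of $a$ copies of (1).
> 3. Set $\ell_j=\ell$ if leap $j$ is critical, and $\ell_j=1$ otherwise.
>
> **Output:** $\widehat\Pi_{j-1}$ plus the product of $\ell_j$ copies of $\widehat p_j$.

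At a critical leap, the noise in $\widehat N_j$ is small in each direction but is spread over $d$ directions. Removing it takes a power of order $\log d/\log\alpha$. At any other leap, the noise is already small in Frobenius norm.

For the rest of the paper, $k^\star\ge2$ and

$$
\alpha=n/d^{k^\star/2},\qquad\Lambda=\log d/\log\alpha .
$$

**Theorem 2 (Polynomial estimator).** Let $\mathsf P$ be any link with $k^\star\ge2$, noisy or not, and suppose $(\log d)^{4r+4}\le\alpha\le d$. Run Algorithm 1 with $n_0=\lceil\sqrt\alpha\,d^{k^\star/2}\rceil$ and $\ell=\lceil4\Lambda\rceil$. For large $d$ and every $j$, it uses at most $n$ samples and $\mathrm{poly}(d)$ arithmetic operations, and

$$
\sup_W\ \mathbb E\big[\|\widehat\Pi_j-\Pi_j\|_F^2\mid W\big]=o(1).
$$

If $t$ of the first $j$ leaps are critical, then $\widehat\Pi_j$ has degree $O(\Lambda^t)$.

The two bounds match at every level.

**Theorem 3 (Main Result).** Let $\mathsf P$ be a noisy link with $k^\star\ge2$. There are constants $A,c,C>0$ such that, for $(\log d)^A\le\alpha\le d$ and $d\to\infty$,

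$$
\begin{aligned}
D\ge C\Lambda^t&\ \Longrightarrow\ \mathrm{MMSE}_D\le r-\nu_t+o(1)&&(0\le t\le m^\star),\\
1\le D\le c\Lambda^{t+1}&\ \Longrightarrow\ \mathrm{MMSE}_D\ge r-\nu_t-o(1)&&(0\le t<m^\star).
\end{aligned}
$$

In particular, $\mathrm{MMSE}_D\to r-\nu_t$ whenever $C\Lambda^t\le D\le c\Lambda^{t+1}$, and

$$
D^\star=\Theta\big(\Lambda^{m^\star}\big).
$$

As a function of $\log D/\log\Lambda$, the limiting error is a step function that drops at $1,2,\dots,m^\star$. Both theorems are proved in Appendix C.

## 5 Case Studies

Proofs for this section are in Appendix D.

### 5.1 Staircases and Nested Parities

The first link below is a "grand staircase" in the sense of [TDD+24].

**Proposition 1 (Every depth occurs).**

1. The link $Y=Z_1^2+\mathrm{sign}(Z_1Z_2Z_3)$ has $k^\star=2$ and $m^\star=2$.
2. Let $k\ge2$ and $m\ge1$, and let $J$ be uniform on $\{1,\dots,m\}$ and independent of $Z$. The link $Y=\mathrm{sign}(Z_1Z_2\cdots Z_{kJ})$ has $k^\star=k$ and $m^\star=m$.

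**Corollary 1 (No power of the logarithm captures polynomial time).** Let $\mathsf P$ be noisy with $k^\star\ge2$, and let $0<s<m^\star$. A polynomial-time estimator has error $o(1)$ with $d^{k^\star/2}\,\mathrm{polylog}(d)$ samples. Yet $\mathrm{MMSE}_D\ge1-o(1)$ whenever

$$
D\le(\log d)^s\qquad\text{and}\qquad n\le d^{k^\star/2}\exp\big(\tfrac14(\log d)^{1-s/m^\star}\big).
$$

The main theorem of [DLB25] gives operator-norm error $\varepsilon$, with high probability, from $C(d^{k^\star/2}/\varepsilon+d/\varepsilon^2)$ samples. For constant accuracy, the polylogarithm is therefore not needed. Noisy nested parities with $k=2$ and $m>100s$ give the example in the abstract. The separation persists under any fixed level of label noise and input noise, since neither changes the leaps.

### 5.2 One-Step Spectral Estimators

A one-step spectral method forms a matrix that is close in operator norm to $WHW^\top$, for some $H\succ0$, and returns its leading eigenvectors. This is worth at most one critical leap.

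**Proposition 2.** Under the hypotheses of Theorem 3, fix a symmetric matrix $H\succeq\mathrm{Id}_r$. If $D\ge1$ and some $f\in\mathcal F_D$ satisfies $\mathbb E\|f-WHW^\top\|_{\mathrm{op}}^2\le1/16$, then $D=\Omega(\Lambda^{m^\star-1})$.

For $m^\star\ge2$, matrices with entries of bounded degree therefore need $d^{k^\star/2+\Omega(1)}$ samples. This holds for every choice of label transformation or label kernel.

### 5.3 Testing for the Remaining Directions

Let $S=\mathrm{span}(e_1,\dots,e_{\nu_{m^\star-1}})$. Let $\mathsf P'$ be the law under which $(Z_S,Y)$ is distributed as in $\mathsf P$ and $Z_{S^\perp}$ is an independent standard Gaussian. We test $\mathbb H_1$, the model with link $\mathsf P$, against $\mathbb H_0$, the model with link $\mathsf P'$. This is the testing problem of [DLB25], except that the planted copy of $S$ is not revealed.

**Proposition 3.** Assume the hypotheses of Theorem 3, and let $m^\star\ge2$. Every scalar statistic $f$ of degree at most $c\Lambda^{m^\star-1}$ in the inputs, square-integrable under both hypotheses, satisfies

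$$
|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}.
$$

Some statistic of degree $O(\Lambda^{m^\star-1})$, computable in polynomial time, converges in $L^2$ to $0$ under $\mathbb H_0$ and to a positive constant under $\mathbb H_1$.

When $m^\star\ge4$ and $\alpha$ is polylogarithmic, the weak separation criterion at degree $O(\log^2d)$ thus declares an easy problem hard. Revealing the earlier leaps, as [DLB25] do, removes this effect.

## 6 Conclusions

The generative leap fixes the sample exponent of a noisy multi-index model, and the critical depth fixes the degree needed to attain it. A lower bound at a fixed polylogarithmic degree can therefore reflect the number of stages in an efficient algorithm, with no computational barrier behind it.

The results have three limits. The gap in sample size is $d^{o(1)}$, and Theorem 2 shows that this is unavoidable for a fixed link. The conjecture of [Hop18] for testing against a product distribution is not affected. Finally, our lower bound needs label noise and our upper bound needs polylogarithmic oversampling. At $n=O(d^{k^\star/2})$, monotonicity in $n$ gives $D^\star=\Omega((\log d/\log\log d)^{m^\star})$, but we do not determine the exact order there.

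## A Proofs of Section 2

**Proof of Lemma 1.** Fix $S$ and $k$, and let $\xi=\mathbb E[\mathbf h_k(Z_{S^\perp})\mid Y,Z_S]$. The projection of $\mathbf h_{k+q}(Z)$ onto $(S^\perp)^{\otimes k}\otimes S^{\otimes q}$ is a positive multiple of $\mathbf h_k(Z_{S^\perp})\otimes\mathbf h_q(Z_S)$. The elements of $\mathcal A(S,k)$ are therefore positive multiples of $\mathbb E[\mathcal T(Y)\,\xi\otimes\mathbf h_q(Z_S)]$.

For $u\in S^\perp$, let $\xi[u]$ be the contraction of $\xi$ with $u$ along the first mode. If $\xi[u]=0$ almost surely, then $u$ is orthogonal to all the column spaces.

Conversely, suppose $u$ is orthogonal to all of them. For each $\mathcal T$, the square-integrable function $\mathbb E[\mathcal T(Y)\xi[u]\mid Z_S]$ has no nonzero Hermite coefficient, so it vanishes. Thus $\xi[u]$ integrates to zero on every event $\{Y\le a,\ Z_S\in E\}$. These events form a $\pi$-system generating $\sigma(Y,Z_S)$, so $\xi[u]=0$.

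Since $\xi$ is symmetric, the sum of the column spaces is the smallest $V$ with $\xi\in V^{\otimes k}$ almost surely. This proves part 1.

For part 2, take $S=S_{j-1}$ and split $\beta=(\beta',\beta'')$ along $S\oplus S^\perp$. Then

$$
\zeta_\beta(Y)=\mathbb E\Big[h_{\beta'}(Z_S)\,\mathbb E[h_{\beta''}(Z_{S^\perp})\mid Y,Z_S]\ \Big|\ Y\Big].
$$

The inner expectation is a multiple of an entry of $\xi$, with $k=|\beta''|$. It vanishes if $0<k<k_j$. It also vanishes if $k=k_j$ and $\beta''$ involves a coordinate outside $V_j$. $\square$

## B Proofs of Section 3

**Proof of Theorem 1.** Write $k=k^\star$. For $1\le t\le M$, let $\mathcal C_t=\{\nu_{t-1}+1,\dots,r\}$ and $|\beta|_t=\sum_{c\in\mathcal C_t}\beta_c$. Then $\mathcal C_1\supset\dots\supset\mathcal C_M$. Apply Lemma 1 at the leap $j_t$, and note that $\nu_t\ge r_{j_t}$. Whenever $\zeta_\beta\ne0$,

$$
|\beta|_t>0\ \Rightarrow\ |\beta|_t\ge k,\qquad\qquad|\beta|_{t+1}>0\ \Rightarrow\ |\beta|_t\ge k+1\quad(t<M).\tag{2}
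$$

Fix the target index $c_0\in\mathcal C_M$.

**Step 1: independent directions.** Choose $r$ disjoint blocks of $d'=\lfloor d/r\rfloor\ge d/(2r)$ coordinates. Let $W_0$ have independent columns, the $c$-th being uniform on the unit sphere of block $c$. If $U$ is an independent Haar orthogonal matrix, then $UW_0$ is a Haar frame.

For fixed $U$, the statistic $U^\top f(Ux_1,\dots,Ux_n,y)U$ has degree at most $D$. By Jensen's inequality over $U$, it suffices to prove the correlation bound when $W$ has the law of $W_0$. We assume this from now on.

Let $\tau=w_{c_0}w_{c_0}^\top-\mathbb E\,w_{c_0}w_{c_0}^\top$. The subtracted mean has Frobenius norm $d'^{-1/2}\le\sqrt{2r/d}$. It remains to show that

$$
\mathbb E\langle f,\tau\rangle\le\sqrt{e^\theta-1}\,\big(\mathbb E\|f\|_F^2\big)^{1/2}.\tag{3}
$$

Put

$$
R=D^{1/M},\qquad\varrho=\sqrt{\frac{(k+1)D+2}{d'}},\qquad\theta_0=\frac n\eta\,M^2(D+1)^{2r+2}\varrho^{k+1/R}.
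$$

For a suitable $C_0$ we have $\theta_0\le\theta$. If $\varrho>1$, then $\theta\ge1$, and (3) follows from Cauchy–Schwarz because $\|\tau\|_F\le1$. So assume $\varrho\le1$.

**Step 2: Hoeffding components.** Let $\mathbb Q$ be the law under which $W$, the inputs and the labels are all independent, with their true marginals. Write $\|\cdot\|_{\mathbb Q}$ for its $L^2$ norm, taken with the Frobenius norm on matrices. Define

$$
g_i=\sum_{1\le|\beta|\le D}\zeta_\beta(y_i)\prod_{c=1}^rh_{\beta_c}(w_c\cdot x_i).
$$

Let $\mathsf E_i$ integrate $x_i$ under its true conditional law given $(W,y_i)$. On polynomials of degree at most $D$, this is integration against $(1+g_i)\,d\gamma_d$, as one checks on a Hermite basis adapted to $W$. Hence

$$
\mathbb E\langle f,\tau\rangle=\mathbb E_{\mathbb Q}\Big[\langle f,\tau\rangle\prod_{i=1}^n(1+g_i)\Big].\tag{4}
$$

For $I\subseteq[n]$, let $f_I=\prod_{i\in I}(1-\mathsf E_i)\prod_{i\notin I}\mathsf E_i\,f$. This is a function of $W$, the labels and $(x_i)_{i\in I}$. The inputs are independent given $W$ and the labels, so $\sum_I\mathbb E\|f_I\|_F^2=\mathbb E\|f\|_F^2$. Each monomial of $f$ involves at most $D$ inputs, so $f_I=0$ for $|I|>D$.

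Because the link is noisy, the conditional law of each $x_i$ dominates $\eta\gamma_d$. Therefore

$$
\sum_I\eta^{|I|}\|f_I\|_{\mathbb Q}^2\le\mathbb E\|f\|_F^2.\tag{5}
$$

Call $\phi\in L^2(\mathbb Q)$ *$I$-centered* if it depends only on $W$ and the samples in $I$, and has $\gamma_d$-mean zero in each $x_i$ with $i\in I$. For such $\phi$,

$$
\mathbb E_{\mathbb Q}\Big[\langle f,\phi\rangle\prod_{i\notin I}(1+g_i)\Big]=\mathbb E_{\mathbb Q}\langle f_I,\phi\rangle.\tag{6}
$$

Indeed, integrating the inputs outside $I$ turns $f$ into $\sum_{I'\subseteq I}f_{I'}$. Each term with $I'\ne I$ is constant in some $x_i$ with $i\in I$, so it is orthogonal to $\phi$.

**Step 3: a stopped cumulant expansion.** Hold the samples fixed. Let $\mathbb E^{(t)}$ integrate over $(w_c)_{c\in\mathcal C_t}$, and let $\kappa_t$ be the joint cumulant under $\mathbb E^{(t)}$. Cumulants are multilinear, and a cumulant of two or more arguments vanishes if one of them is constant.

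In the moment–cumulant formula, group the partitions by the block that contains a given variable $\phi$. For any $V\subseteq[n]$, this gives

$$
\mathbb E^{(t)}\Big[\phi\prod_{i\in V}(1+g_i)\Big]=\sum_{J\subseteq V}\mathbb E^{(t)}\Big[\kappa_t\big(\phi,(g_i)_{i\in J}\big)\prod_{i\in V\setminus J}(1+g_i)\Big].\tag{7}
$$

Since $f$ does not depend on $W$, we may apply (7) inside (4), first with $t=M$, then with $t=M-1$, and so on. After step $t$, the terms are indexed by chains $\emptyset=I_{M+1}\subseteq I_M\subseteq\dots\subseteq I_t$. The term of a chain is the left side of (6) with $I=I_t$ and $\phi=\phi_t$, where

$$
\phi_{M+1}=\tau,\qquad\phi_u=\kappa_u\big(\phi_{u+1},(g_i)_{i\in I_u\setminus I_{u+1}}\big).
$$

For $i\in I_t$, the input $x_i$ enters $\phi_t$ only through $g_i$, and $\phi_t$ is linear in $g_i$. So $\phi_t$ is $I_t$-centered. Since $\mathbb E^{(M)}\tau=0$, only chains with $I_M\ne\emptyset$ contribute.

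Put $s_{M+1}=1$ and $s_u=|I_u|$ for $u\le M$. We *stop* expanding a chain at the first step $t$ at which

$$
s_t\le R\,s_{t+1}.
$$

A chain that passes step $1$ without stopping has $s_1>R^M=D$. By (6), every chain whose last set has more than $D$ elements contributes zero. Let $\Phi_I$ be the sum of $\phi_t$ over the stopped chains with last set $I$. We obtain

$$
\mathbb E\langle f,\tau\rangle=\sum_{1\le|I|\le D}\mathbb E_{\mathbb Q}\langle f_I,\Phi_I\rangle.\tag{8}
$$

**Step 4: the norm of a stopped chain.** Fix a chain that stops at $t$, with $s=s_t\le D$. Expanding each $g_i$ writes $\phi_t$ as a sum of at most $(D+1)^{rs}$ terms, indexed by $(\beta^i)_{i\in I_t}$ with $\zeta_{\beta^i}\ne0$.

A term vanishes if some $i\in I_u\setminus I_{u+1}$ has $|\beta^i|_u=0$, since $\kappa_u$ then has a constant argument. In every remaining term, $|\beta^i|_u>0$ for all $t\le u\le M$ and all $i\in I_u$.

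Write $h_{ic}=h_{\beta^i_c}(w_c\cdot x_i)$. By multilinearity and downward induction on $u$, the term equals

$$
\prod_{u=t}^M\Gamma_u\cdot\prod_{i\in I_t}\Big(\zeta_{\beta^i}(y_i)\prod_{c\notin\mathcal C_t}h_{ic}\Big),\qquad
\Gamma_u=\kappa_u\Big(\chi_u,\ \big(\textstyle\prod_{c\in\mathcal C_u}h_{ic}\big)_{i\in I_u\setminus I_{u+1}}\Big).\tag{9}
$$

Here $\chi_M=\tau$, and $\chi_u=\prod_{i\in I_{u+1}}\prod_{c\in\mathcal C_u\setminus\mathcal C_{u+1}}h_{ic}$ for $u<M$.

The factor $\Gamma_u$ does not depend on $W$. It depends on block $c$ of $x_i$ only when $(i,c)\in\mathcal J_u$, where

$$
\mathcal J_M=I_M\times\mathcal C_M,\qquad\mathcal J_u=(I_u\times\mathcal C_u)\setminus(I_{u+1}\times\mathcal C_{u+1})\quad(u<M).
$$

These sets partition $I_t\times\mathcal C_t$. Distinct blocks and labels are independent under $\mathbb Q$, so the norm of (9) is at most $\prod_u\|\Gamma_u\|_{\mathbb Q}$.

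We first bound moments. Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^{d'}$. For even $a$, we have $\mathbb E\rho^a\le(a-1)!!/d'^{a/2}$. Together with Jensen's inequality for odd $a$, this gives $\mathbb E|\rho|^a\le(a/d')^{a/2}$ for all integers $a\ge1$.

For a set $\mathcal J\subseteq I_t\times\mathcal C_t$, put

$$
\mathrm{wt}(\mathcal J)=\sum_{(i,c)\in\mathcal J}\min(\beta^i_c,k+1),\qquad a_c=\sum_{i:(i,c)\in\mathcal J}\beta^i_c .
$$

We have $\mathbb E_x[h_a(w\cdot x)h_a(w'\cdot x)]=(w\cdot w')^a$. Using this, $|\rho|\le1$ and $s\le D$, we get

$$
\Big\|\mathbb E_W\prod_{\mathcal J}h_{ic}\Big\|_{\mathbb Q}^2=\prod_c\mathbb E\rho^{a_c}\le\varrho^{\mathrm{wt}(\mathcal J)}.\tag{10}
$$

If $\tau$ is included in the product, the factor for $c_0$ becomes $\mathbb E[(\rho^2-1/d')\rho^{a_{c_0}}]\le\mathbb E\rho^{a_{c_0}+2}$. The bound (10) then improves to $\varrho^{\mathrm{wt}(\mathcal J)+2}$.

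Next we pass to cumulants. A cumulant of $N+1$ arguments is a sum, over partitions $\pi$, of $\pm(|\pi|-1)!$ times a product of moments. We have $\sum_\pi(|\pi|-1)!\le(N+1)^N$. To see this, number the block of the first argument $0$, order the other blocks, and record the block number of each remaining argument.

For a fixed $\pi$, the moments involve disjoint sets of pairs, so they are independent under $\mathbb Q$. Thus (10) gives

$$
\|\Gamma_u\|_{\mathbb Q}\le(D+1)^{|I_u\setminus I_{u+1}|}\,\varrho^{\mathrm{wt}(\mathcal J_u)/2},
$$

with one more factor $\varrho$ when $u=M$.

Finally we use the leaps. By (2), every $i\in I_t$ contributes at least $k$ to $\mathrm{wt}(I_t\times\mathcal C_t)$, and every $i\in I_{t+1}$ contributes at least $k+1$. Recall also that $s_{M+1}=1$. Whether $t<M$ or $t=M$, the stopping rule gives

$$
\mathrm{wt}(I_t\times\mathcal C_t)+2\ \ge\ ks_t+s_{t+1}\ \ge\ (k+1/R)\,s .
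$$

Summing over $(\beta^i)$, we conclude that

$$
\|\phi_t\|_{\mathbb Q}^2\le\big[(D+1)^{2r+2}\varrho^{k+1/R}\big]^s.
$$

**Step 5: summation.** A stopped chain with last set $I$ is determined by the step at which each element of $I$ enters. There are therefore at most $M^{|I|}$ such chains, and $\eta^{-|I|}\|\Phi_I\|_{\mathbb Q}^2\le(\theta_0/n)^{|I|}$. By (8), Cauchy–Schwarz and (5),

$$
\big(\mathbb E\langle f,\tau\rangle\big)^2\le\mathbb E\|f\|_F^2\sum_{I\ne\emptyset}(\theta_0/n)^{|I|}\le(e^{\theta}-1)\,\mathbb E\|f\|_F^2 .
$$

This is (3).

For the last claim, put $x=(\mathbb E\|f\|_F^2)^{1/2}$ and $b=\sqrt{\nu_{M-1}}+r\epsilon$. The projector onto the first $\nu_{M-1}$ directions has Frobenius norm $\sqrt{\nu_{M-1}}$, so $\mathbb E\langle f,\Pi\rangle\le bx$. Hence $\mathbb E\|f-\Pi\|_F^2\ge r-2bx+x^2\ge r-b^2$. $\square$

## C Proofs of Section 4

Until the proof of Theorem 3, we fix $W$. For a random matrix $A$, define the norms

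$$
\|A\|_2=(\mathbb E\|A\|_F^2)^{1/2},\qquad\|A\|_*=\max\big(\|\mathbb EAA^\top\|_{\mathrm{op}},\|\mathbb EA^\top A\|_{\mathrm{op}}\big)^{1/2}.
$$

We have $\|A\|_*\le\|A\|_2$, and $\|A\|_2\le\sqrt d\,\|A\|_*$ if $A$ has $d$ rows. For independent $A$ and $B$, conditioning on one factor gives

$$
\|AB\|_*\le\|A\|_*\|B\|_*,\qquad\|AB\|_2\le\min\big(\|A\|_*\|B\|_2,\ \|A\|_2\|B\|_*\big).\tag{11}
$$

Both norms are also submultiplicative under Kronecker products of independent matrices.

Call $\widehat N$ an *$(\varepsilon,\delta)$-estimate* of $N$ if $\widehat N=N+F+G$ with $\|F\|_2\le\varepsilon$ and $\|G\|_*\le\delta$.

**Lemma 2 (One leap).** If $\|\widehat\Pi_{j-1}-\Pi_{j-1}\|_2\le\varepsilon\le1$, then (1) is a $\big(C(\varepsilon+\sqrt{d/n_0}),\ Cd^{k_j/2}/n_0\big)$-estimate of $N_j$.

*Proof.* It suffices to treat one pair $(q,\mathcal T)$. Put $\Delta=\widehat T-T$ and $\Delta'=\widehat T'-T$. Since $|\mathcal T|\le1$, we have $\|T\|_F\le1$, and for every fixed $A$,

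$$
\mathbb E\langle\Delta,A\rangle^2\le\|A\|_F^2/n_0.\tag{12}
$$

The same holds for $\Delta'$.

Each Kronecker factor of $\widehat K$ has $*$-norm at most $2$. The $q$ copies of $\widehat\Pi_{j-1}$ have $2$-norm at most $\sqrt r+1$, and the other $k_j-1$ factors have $2$-norm at most $2\sqrt d$. Hence

$$
\|\widehat K\|_*\le C,\qquad\|\widehat K-K\|_*\le C\varepsilon,\qquad\|\widehat K\|_2^2\le Cd^{k_j-1},\tag{13}
$$

where the middle bound follows by replacing one factor at a time. Now expand

$$
\widehat T\widehat K\widehat T'^\top-TKT^\top=T(\widehat K-K)T^\top+\Delta\widehat KT^\top+T\widehat K\Delta'^\top+\Delta\widehat K\Delta'^\top.
$$

The first term has $2$-norm at most $C\varepsilon$. Applying (12) to each entry gives $\|\Delta\widehat KT^\top\|_2^2\le d\,\|\widehat KT^\top\|_2^2/n_0\le Cd/n_0$. The third term is bounded in the same way.

For the fourth term and unit vectors $u,v$, two applications of (12) give

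$$
\mathbb E(u^\top\Delta\widehat K\Delta'^\top v)^2\le\mathbb E\|\widehat K\Delta'^\top v\|^2/n_0\le\|\widehat K\|_2^2/n_0^2 .
$$

Summing over an orthonormal basis in $u$, or in $v$, shows that its squared $*$-norm is at most $Cd^{k_j}/n_0^2$.

By (11), multiplying by $\widehat B$ and $\widehat B'$ changes these bounds only by constant factors. Finally, $\|\widehat BTKT^\top\widehat B'-BTKT^\top B\|_2\le C\varepsilon$. $\square$

**Lemma 3 (Amplification).** Let $N\succeq0$ be a $d\times d$ matrix of rank at most $r$, with nonzero eigenvalues $\mu_i\in[1/b,b]$. Let $\Pi_N$ be the projector onto its range, and let $p(u)=1-\prod_i(1-u/\mu_i)$. From an $(\varepsilon,\delta)$-estimate of $N$, form $\widehat p$ as in Algorithm 1, and let $\widehat Q$ be the product of $\ell\ge1$ independent copies of $\widehat p$. If $\ell(\varepsilon+\delta)\le1$, then

$$
\|\widehat Q-\Pi_N\|_2\le C\ell(\varepsilon+\delta)+\sqrt d\,(C\delta)^\ell,\qquad C=C(r,b).
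$$

The matrix $\widehat Q$ uses at most $r^2\ell$ copies of the estimate and has degree at most $r\ell$ in them.

*Proof.* Expand a product of $a$ independent copies of $N+F+G$. The term made only of $G$'s has $*$-norm at most $\delta^a$. Every other term contains a factor $N$ or $F$. By (11), we may bound that factor in $2$-norm and all the others in $*$-norm. Since $\|N\|_F\le\sqrt r\,b$, the product is a

$$
\big(\sqrt r\,[(b+\varepsilon+\delta)^a-b^a],\ \delta^a\big)\text{-estimate of }N^a.\tag{14}
$$

The polynomial $p$ has no constant term, degree at most $r$, and coefficients bounded in terms of $r$ and $b$. So $\widehat p$ is a $(C(\varepsilon+\delta),C\delta)$-estimate of $p(N)=\Pi_N$.

Now apply (14) to $\Pi_N$, with $b=1$ and $a=\ell$. The claim follows from $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_*$ and the bound $(1+Cx)^\ell-1\le e^C\ell x$, valid for $0\le\ell x\le1$. $\square$

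**Proof of Theorem 2.** We have $1\le\Lambda\le\log d$, so $\ell\le5\Lambda\le5\log d$. Let $\varepsilon_j=\|\widehat\Pi_j-\Pi_j\|_2$. We show by induction that

$$
\varepsilon_j\le(C\ell)^j\alpha^{-1/4}.
$$

For $j\le r$, the right side is $O(1/\log d)$. The case $j=0$ is trivial.

Since $k^\star\ge2$, we have $\sqrt{d/n_0}\le\alpha^{-1/4}$. By Lemma 2, $\widehat N_j$ is an $(\varepsilon,\delta)$-estimate of $N_j$ with

$$
\varepsilon=C(\varepsilon_{j-1}+\alpha^{-1/4}),\qquad\delta=C\alpha^{-1/2}d^{(k_j-k^\star)/2}.
$$

By the induction hypothesis, $\ell(\varepsilon+\delta)=o(1)$, so Lemma 3 applies with power $\ell_j$. We bound its last term for large $d$.

- At a critical leap, $\sqrt d\,(C\delta)^\ell\le\sqrt d\,\alpha^{-\ell/4}\le d^{-1/2}\le\alpha^{-1/2}$.
- At any other leap, $k_j\le k^\star-1$, so $\sqrt d\cdot C\delta\le C\alpha^{-1/2}$.

In both cases $\varepsilon_j\le C\ell(\varepsilon_{j-1}+\alpha^{-1/4})$, which completes the induction.

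Level $j$ uses $O(\ell)$ batches and $O(\ell)$ calls to level $j-1$. The total number of samples is therefore at most $(C\ell)^rn_0\le n$. All tensors have bounded order, so the number of operations is polynomial in $d$. The degrees satisfy $\deg\widehat\Pi_j\le C\ell_j(1+\deg\widehat\Pi_{j-1})$, which gives $O(\Lambda^t)$. $\square$

**Proof of Theorem 3.** For the upper bound, take $j$ with $r_j=\nu_t$. Exactly $t$ of the first $j$ leaps are critical, and $\|\Pi-\Pi_j\|_F^2=r-\nu_t$. Apply Theorem 2.

For the lower bound, take $c=4^{-m^\star}$ and apply Theorem 1 with $M=t+1$. If $D\le c\Lambda^M$, then $D^{-1/M}\ge4/\Lambda$, so $d^{-\frac12D^{-1/M}}\le\alpha^{-2}$. Also $D\le(\log d)^{m^\star}$. Hence

$$
\theta\le\eta^{-1}\big(2(\log d)^{m^\star}\big)^{C_0}\alpha^{-1}\to0
$$

once $A\ge\max(4r+4,\ m^\star C_0+1)$. The statement about $D^\star$ follows because $r-\nu_{m^\star-1}\ge1$. $\square$

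## D Proofs of Section 5

**Proof of Proposition 1.** For part 1, the law of $(Z,Y)$ is invariant under flipping the signs of any two coordinates of $Z$. So $\zeta_\beta=0$ unless $\beta_1,\beta_2,\beta_3$ have the same parity. In degrees one and two, this leaves only $\beta=2e_c$. The variables $|Z_2|$ and $|Z_3|$ are independent of $Y$, while $\mathbb E[Yh_2(Z_1)]\ne0$. Thus $k_1=2$ and $S_1=\mathrm{span}(e_1)$.

Conditioning on $(Y,Z_1)$ is the same as conditioning on $(Z_1,\mathrm{sign}(Z_2Z_3))$. The conditional mean of $(Z_2,Z_3)$ is then zero. That of $\mathbf h_2(Z_2,Z_3)$ is a nonzero multiple of $e_2\otimes e_3+e_3\otimes e_2$. Thus $k_2=2$ and $S_2=\mathbb R^3$.

For part 2, $Y$ is uniform on $\{\pm1\}$, so $\zeta_\beta(y)=y\,\mathbb E[Yh_\beta(Z)]$ for $\beta\ne0$. The Hermite coefficients of the sign function are nonzero exactly in odd degrees. Hence, for $\beta\ne0$, we have $\zeta_\beta\ne0$ exactly when, for some $j$, $\beta$ is odd on the first $kj$ coordinates and zero on the rest.

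Beyond the first $k(j-1)$ coordinates, the least positive degree of such a $\beta$ is $k$. It is attained only when $\beta$ equals $1$ on the next $k$ coordinates and $0$ after them. By Lemma 1 and induction, $k_j=k$ and $r_j=kj$ for all $j\le m$. $\square$

**Proof of Corollary 1.** The first claim is Theorem 2. For the second, apply Theorem 1 with $M=m^\star$. It gives

$$
\theta\le\mathrm{polylog}(d)\exp\big(-\tfrac14(\log d)^{1-s/m^\star}\big)\to0.\qquad\square
$$

**Proof of Proposition 2.** Replace $f$ by its symmetric part, and then by the average of $U^\top f(Ux_1,\dots,Ux_n,y)U$ over Haar orthogonal $U$. The degree does not increase. By Jensen's inequality, the operator-norm hypothesis now holds conditionally on every $W$.

By equivariance, $\mathbb E[f\mid W]=WH'W^\top+b(\mathrm{Id}-\Pi)$, where $H'$ and $b$ do not depend on $W$. The hypothesis gives $\|H'-H\|_{\mathrm{op}}\le1/4$ and $|b|\le1/4$. So

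$$
N=\mathbb E[f\mid W]-b\,\mathrm{Id}=W(H'-b\,\mathrm{Id})W^\top
$$

has range $\mathrm{span}(W)$, and its nonzero eigenvalues lie in $[1/2,\|H\|_{\mathrm{op}}+1/2]$.

We have $\|f-\mathbb E[f\mid W]\|_*\le1/4$. The mean of $\lceil\alpha\rceil$ independent copies of $f-b\,\mathrm{Id}$ is therefore a $(0,\alpha^{-1/2})$-estimate of $N$. Apply Lemma 3 with $\ell=\lceil4\Lambda\rceil$. This yields an estimator of $\Pi$ with mean squared Frobenius error $o(1)$ and degree at most $r\ell D$. It uses at most $r^2\ell\lceil\alpha\rceil n\le\alpha^3d^{k^\star/2}$ samples.

Suppose $r\ell D\le(\Lambda/8)^{m^\star}$. Then Theorem 1 applies to this estimator, with $M=m^\star$ and

$$
\theta\le\eta^{-1}\big(2(\log d)^{m^\star}\big)^{C_0}\alpha^3\alpha^{-4}\to0,
$$

which is a contradiction. Since $\ell\le5\Lambda$, we conclude that $D=\Omega(\Lambda^{m^\star-1})$. $\square$

**Proof of Proposition 3.** Write $m=m^\star$. The labels have the same law under both hypotheses, so we may assume that the degree $D$ is at least $1$.

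*Lower bound.* We follow Appendix B with $M=m$, making the reduction of Step 1 under both hypotheses. The link $\mathsf P'$ is noisy with the same $\eta$, and its coefficients are $\zeta_\beta\mathbf 1\{|\beta|_m=0\}$. Split $g_i=g_i'+g_i''$, where $g_i'$ collects the terms with $|\beta|_m=0$. Since $g_i'$ does not depend on $(w_c)_{c\in\mathcal C_m}$,

$$
\mathbb E_1f-\mathbb E_0f=\sum_{I_m\ne\emptyset}\mathbb E_{\mathbb Q}\Big[f\,\phi_m\prod_{i\notin I_m}(1+g_i')\Big],\qquad\phi_m=\mathbb E^{(m)}\prod_{i\in I_m}g_i''.
$$

Continue the expansion of Step 3 for $t=m-1,\dots,1$, with $g'$ in place of $g$ and with $R=D^{1/(m-1)}$. Take Hoeffding components under $\mathbb H_0$, and do not stop at step $m$. A chain that never stops has $s_1>R^{m-1}s_m\ge D$, so it contributes zero.

In Step 4, $\Gamma_m$ is now a single moment, bounded by (10). For $t<m$, the inequality $\mathrm{wt}(I_t\times\mathcal C_t)\ge k^\star s_t+s_{t+1}$ holds without the two extra units that came from $\tau$. Steps 4 and 5 therefore give

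$$
|\mathbb E_1f-\mathbb E_0f|^2\le(e^\theta-1)\,\mathbb E_0f^2,
$$

where $\theta$ is as in Theorem 1 with $D^{-1/(m-1)}$ in the exponent. As in the proof of Theorem 3, $\theta\to0$ when $D\le c\Lambda^{m-1}$. Apply the inequality to $f-\mathbb E_0f$.

*Upper bound.* Let $j=j_m$. For $i<j$, Lemma 1 shows that $N_i$ involves only coefficients supported on $S_i\subseteq S$. So $N_i$ is the same under $\mathsf P$ and $\mathsf P'$. The proof of Theorem 2 then shows that $\widehat\Pi_{j-1}$ has error $\varepsilon=o(1)$ under both hypotheses. Its degree is $O(\Lambda^{m-1})$.

With the notation of (1) at leap $j$, let

$$
f=\sum_{(q,\mathcal T)}\langle\widehat T,\widehat B\,\widehat T'\widehat K\rangle .
$$

This statistic has degree $O(\Lambda^{m-1})$, uses at most $n$ samples, and is computable in polynomial time. The population value $\sum\langle T,BTK\rangle$ equals $\mathrm{tr}\,N_j>0$ under $\mathbb H_1$. It equals $0$ under $\mathbb H_0$, where $BT=0$.

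It remains to bound the errors in $L^2$, using (11)–(13). Replacing $B,K$ by $\widehat B,\widehat K$ costs $O(\varepsilon)$. The terms linear in $\Delta$ or $\Delta'$ are $O(n_0^{-1/2})$. The last term satisfies

$$
\mathbb E\langle\Delta,\widehat B\Delta'\widehat K\rangle^2\le\|\widehat B\|_2^2\,\|\widehat K\|_2^2/n_0^2\le Cd^{k^\star}/n_0^2\le C/\alpha .
$$

All three errors tend to zero. $\square$
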